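\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[section]
\newtheorem{question}{Question}

\newcommand{\D}{\Diamond}
\newcommand{\U}{[\mathsf U]}
\newcommand{\F}{\mathfrak F}
\newcommand{\A}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\HS}{\mathcal{HS}}
\newcommand{\Horn}{\mathit{Horn}}
\newcommand{\lgc}[1]{\mathbf{#1}}
\newcommand{\var}[1]{\mathsf{#1}}
\newcommand{\Log}{\operatorname{Log}}

\title{Horn Fragments of Products of Modal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the satisfiability problem for Horn formulas in products of Kripke frames. We prove that it is undecidable over the products of any two classes of transitive frames of unbounded depth, and over the products of any three classes of frames of unbounded branching. Thus the Horn fragment is undecidable for every logic between $[\lgc{K4},\lgc{K4}]$ and $\lgc{S4.3}\times\lgc{S4.3}$, and for every logic between $\lgc K^n$ and $\lgc{S5}^n$ with $n\ge3$. Both results follow from one recursive inseparability argument, which needs neither disjunction nor linearity. It also shows that Horn formulas of the Halpern-Shoham logic are undecidable with just two interval relations, over any class of partial orders with chains of unbounded length. In contrast, over all products of a fixed number of preorders, satisfiability of Horn formulas with only boxes, or with only diamonds, is \textsc{P}-complete.
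\end{abstract}

\section{Introduction}

This paper is about the satisfiability problem for Horn fragments of products of modal logics. A formula of an $n$-dimensional product logic is evaluated at a tuple $(c_1,\dots,c_n)$ of points from $n$ Kripke frames, and the operators $\D_i$ and $\Box_i$ move the $i$th coordinate while keeping the others fixed. Products underlie temporal description logics, finite-variable predicate logics, and the interval logic $\HS$ of Halpern and Shoham [1991], in which the two coordinates are the endpoints of an interval; see [Gabbay et al.\ 2003].

Two general theorems limit what can be decided in this setting. Gabelaia et al.\ [2005] proved that the product of two classes of transitive frames has an undecidable logic whenever both classes have unbounded depth. This settled the case of $\lgc{K4}\times\lgc{K4}$ and extended the results for linear frames of Marx and Reynolds [1999] and Reynolds and Zakharyaschev [2001]. Hirsch et al.\ [2002], extending a theorem of Maddux [1980], proved that all logics between $\lgc K^n$ and $\lgc{S5}^n$ are undecidable for $n\ge3$. Several ways of regaining decidability are known:
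\begin{itemize}
\item \emph{Weakening a component.} The products of $\lgc{K4}$, $\lgc{S4}$, $\lgc{K4.3}$ and $\lgc{S4.3}$ with $\lgc K$ or $\lgc{S5}$ are decidable [Reynolds 1997; Gabbay and Shehtman 1998; Wolter 2000].
\item \emph{Changing the semantics.} Products of finite transitive frames become decidable when the domain of one component may expand along the other [Gabelaia et al.\ 2006].
\item \emph{Limiting the interaction of the operators.} The main example is monodicity [Hodkinson et al.\ 2000].
\end{itemize}
Bresolin et al.\ [2017] proposed a further way, namely taking Horn fragments. They investigated it for $\HS$, and concluded by asking whether Horn fragments of multi-dimensional modal formalisms in general behave better than the full languages. Their undecidability proof for Horn $\HS$-formulas under arbitrary semantics leaves room for optimism, because it recovers disjunction from the \emph{linearity} of time. For branching frames, such as those of $\lgc{S4}\times\lgc{S4}$, no disjunction can be recovered (see Section~\ref{s:method}).

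We adopt their definition. \emph{Literals} and \emph{Horn formulas} are given by
\begin{align*}
\lambda\ &::=\ \top\ \mid\ \bot\ \mid\ p\ \mid\ \D_i\lambda\ \mid\ \Box_i\lambda,\\
\varphi\ &::=\ \lambda\ \mid\ \U(\lambda_1\land\dots\land\lambda_k\to\lambda)\ \mid\ \varphi_1\land\varphi_2,
\end{align*}
where $k\ge0$, $\U$ abbreviates $\Box_1^+\dots\Box_n^+$, and $\Box_i^+\psi=\psi\land\Box_i\psi$. A conjunct $\lambda$ is an \emph{initial condition}. The other conjuncts are \emph{clauses}, and we usually omit their prefix $\U$. The fragment $\Horn^\Box$ has no diamonds in its literals, and $\Horn^\D$ has no boxes in its literals. We call a Horn formula \emph{simple} if its initial conditions are variables and its clauses have the forms
\begin{equation}\label{simple}
p_1\land\dots\land p_k\to q,\qquad p_1\land\dots\land p_k\to\bot,\qquad \D_ip\to q,\qquad p\to\D_iq,\qquad p\to\Box_iq.
\end{equation}
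For example, let the first dimension be branching time and the second a transitive `has part' relation. The simple clauses
\[
\D_2\,\mathit{Faulty}\to\mathit{Faulty},\qquad \mathit{Worn}\to\D_1\mathit{Faulty},\qquad \mathit{Recalled}\to\Box_1\mathit{Recalled}
\]
say that a device with a faulty part is faulty, that a worn device may fail, and that a recall is permanent.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Frames & Fragment & Satisfiability\\
\hline\hline
two classes of transitive frames, & simple Horn & undecidable (Thm.~\ref{t:two})\\
both of unbounded depth & & \\
\hline
$n\ge3$ non-empty classes of frames, & simple Horn & undecidable (Thm.~\ref{t:three})\\
three of unbounded branching & & \\
\hline
all products of $n$ preorders, $n$ fixed & $\Horn^\Box$ & \textsc{P}-complete (Thm.~\ref{t:box})\\
 & $\Horn^\D$ & \textsc{P}-complete (Thm.~\ref{t:dia})\\
\hline
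intervals of any class of partial orders & Horn, relations $\mathsf{\bar B}$, $\mathsf{\bar E}$ & undecidable (Cor.~\ref{c:hs})\\
with chains of unbounded length & & \\
\hline
\end{tabular}
\caption{Horn satisfiability over products.}\label{tab}
\end{table}

\paragraph{Our contribution.}
We show that \emph{both general undecidability theorems already hold for simple Horn formulas}. Table~\ref{tab} lists the results.
\begin{itemize}
\item Our main result, Theorem~\ref{t:two}, is that no recursive set separates the simple Horn formulas satisfiable in \emph{all} sufficiently deep products of two transitive frames from those satisfiable in \emph{no} product of two transitive frames. So a single reduction covers branching and linear, reflexive and irreflexive, finite and infinite frames. It implies the undecidability theorem of Gabelaia et al.\ [2005], though not their $\Pi^1_1$-hardness results, and gives it a short proof.
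\item The same reduction works in three dimensions without transitivity (Theorem~\ref{t:three}). It follows that a product of any number of logics among $\lgc K$, $\lgc{K4}$, $\lgc{S4}$, $\lgc{K4.3}$, $\lgc{S4.3}$ and $\lgc{S5}$ has a decidable Horn fragment if and only if the whole logic is decidable (Corollary~\ref{c:standard}).
\item For $\HS$, the reduction shows that linearity is not the cause of Horn undecidability, and that two of the twelve interval relations suffice (Corollary~\ref{c:hs}).
\item For $\lgc{S4}^n$, undecidability needs boxes and diamonds together: in each fixed dimension, both $\Horn^\Box$ and $\Horn^\D$ are tractable (Theorems~\ref{t:box} and~\ref{t:dia}).
\end{itemize}
Apart from the linear case of Bresolin et al.\ [2017], the closest results known to us are those of Guti\'errez-Basulto et al.\ [2014], who proved undecidability for convex branching-time extensions of the description logic $\mathcal{EL}$ with rigid roles. There one dimension consists of non-transitive roles, which provide exact `next' steps. Here both dimensions are transitive and may be reflexive.

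\section{Semantics and notation}\label{s:defs}

A \emph{frame} is a pair $\F=(W,R)$ with $W\ne\emptyset$ and $R\subseteq W\times W$. It is a \emph{preorder} if $R$ is reflexive and transitive. A transitive frame has \emph{depth $\ge d$} if it contains a \emph{chain} of $d$ points $w_0,\dots,w_{d-1}$ such that $w_aRw_b$, but not $w_bRw_a$, whenever $a<b$. Each point of a chain may be reflexive or irreflexive. A frame has \emph{branching $\ge d$} if some point has at least $d$ successors. A class has \emph{unbounded} depth (branching) if it contains a frame of depth (branching) $\ge d$ for every $d<\omega$.

Let $\F_i=(W_i,R_i)$ for $1\le i\le n$. The \emph{cells} of the product $\F_1\times\dots\times\F_n$ are the tuples $c\in W_1\times\dots\times W_n$, and $c[i:=w]$ is $c$ with its $i$th coordinate replaced by $w$. A \emph{model} assigns a set of cells to each variable. The formula $\D_i\psi$ holds at $c$ iff $\psi$ holds at $c[i:=w]$ for some $w$ with $c_iR_iw$, and $\Box_i$ is dual to $\D_i$. A formula is \emph{satisfiable} in a product if it holds at some cell of some model based on it. We call this cell the \emph{root}, denote it by $r$, and put
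\[
D_i=\{w\mid r_iR_iw\},\qquad U=(\{r_1\}\cup D_1)\times\dots\times(\{r_n\}\cup D_n).
\]
Then $\U\psi$ holds at $r$ iff $\psi$ holds throughout $U$. If $\F_i$ is transitive, moves along $R_i$ do not leave $U$. So in products of transitive frames $\U$ is the universal modality of the subframe generated by $r$.

We write $\Log\CC$ for the set of formulas valid in a class $\CC$ of frames. The logic $L_1\times\dots\times L_n$ is that of all products of frames for the $L_i$, and $L^n$ is the $n$-fold product of $L$. The \emph{commutator} $[\lgc{K4},\lgc{K4}]$ is the least normal bimodal logic containing $\lgc{K4}$ for both operators, $\D_1\D_2p\leftrightarrow\D_2\D_1p$ and $\D_1\Box_2p\to\Box_2\D_1p$. It coincides with $\lgc{K4}\times\lgc{K4}$ [Gabbay and Shehtman 1998]. The \emph{Horn fragment} of a logic $L$ is the set of Horn formulas $\varphi$ with $\neg\varphi\in L$.

Our reductions are easier to read in a richer notation. \emph{Bodies} $\beta$ and \emph{rules} $\gamma$ are defined by
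\begin{align*}
\beta\ &::=\ \top\ \mid\ p\ \mid\ \beta\land\beta\ \mid\ \D_i\beta\ \mid\ \exists_i\beta,\\
\gamma\ &::=\ \bot\ \mid\ p\ \mid\ \gamma\land\gamma\ \mid\ \beta\to\gamma\ \mid\ \D_i\gamma\ \mid\ \Box_i\gamma\ \mid\ \exists_i\gamma\ \mid\ \forall_i\gamma.
\end{align*}
Given a root $r$, the formula $\exists_i\psi$ ($\forall_i\psi$) holds at $c$ iff $\psi$ holds at $c[i:=w]$ for some (every) $w\in D_i$. Quantifying over the successors of the root in this way is a standard device, used for instance by Hirsch et al.\ [2002]. The next lemma shows that it keeps us within simple Horn formulas.

\begin{lemma}\label{l:rules}
From a rule $\gamma$ one can compute a simple Horn formula $\widehat\gamma$ with the following property. Let $r$ be a cell of $\F_1\times\dots\times\F_n$, where $\F_i$ is transitive whenever $\D_i$ or $\Box_i$ occurs in $\gamma$. Then $\widehat\gamma$ holds at $r$ in some model based on this product iff $\gamma$ does.
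\end{lemma}

\begin{proof}
Let $\mathit{const}_i(p)$ be the pair of clauses $\D_ip\to p$ and $p\to\Box_ip$. Applied at the cells of $U$ whose $i$th coordinate is $r_i$, they make the value of $p$ on $U$ independent of the $i$th coordinate.

For each $i$, take a fresh variable $\var{root}_i$, with the initial condition $\var{root}_i$ and the clauses $\mathit{const}_j(\var{root}_i)$ for all $j\neq i$. Then $\var{root}_i$ holds at every $c\in U$ with $c_i=r_i$. For each occurrence of a subformula $\psi$ in $\gamma$, take a fresh variable $x_\psi$. Add the initial condition $x_\gamma$ and the clauses below, where $x=x_\psi$, the variables $x',x''$ belong to the immediate subformulas of $\psi$, and $y$ is a fresh variable for this occurrence.
\[
\begin{array}{l|l|l}
\psi & \text{occurring as a body} & \text{occurring as a rule}\\ \hline
\top,\ \bot,\ p & \psi\to x & x\to\psi\\
\psi'\land\psi'' & x'\land x''\to x & x\to x',\quad x\to x''\\
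\psi'\to\psi'' & & x\land x'\to x''\\
\D_i\psi' & \D_ix'\to x & x\to\D_ix'\\
\Box_i\psi' & & x\to\Box_ix'\\
\exists_i\psi' & \mathit{const}_i(x),\ \ \D_ix'\to y,\ \ y\land\var{root}_i\to x & \mathit{const}_i(x),\ \ x\land\var{root}_i\to y,\ \ y\to\D_ix'\\
\forall_i\psi' & & \mathit{const}_i(x),\ \ x\land\var{root}_i\to y,\ \ y\to\Box_ix'
\end{array}
\]
This defines $\widehat\gamma$. Suppose it holds at $r$. By induction on $\psi$, throughout $U$ each body $\psi$ implies $x_\psi$, and $x_\psi$ implies $\psi$ for each rule $\psi$. The cases of $\D_i$ and $\Box_i$ use that $U$ is closed under $R_i$. For a quantifier at $c\in U$, use $\mathit{const}_i(x)$ to pass to $c[i:=r_i]$, where $\var{root}_i$ holds and $\D_i,\Box_i$ range exactly over $D_i$. Hence $\gamma$ holds at $r$.

Conversely, suppose $\gamma$ holds at $r$. Let $x_\psi$ be true exactly where $\psi$ is, and $\var{root}_i$ exactly at the cells with $c_i=r_i$. Interpret $y$ as $\D_ix'$ in the case of a body and as $x\land\var{root}_i$ in the case of a rule. Then all conjuncts of $\widehat\gamma$ hold at $r$.
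\end{proof}

\section{Tractability of $\Horn^\Box$ and $\Horn^\D$}\label{s:tract}

In this section $n$ is fixed and all frames are preorders. Both lower bounds come from propositional Horn logic [Dantsin et al.\ 2001], so only the upper bounds need proofs. The first adapts the zones of Bresolin et al.\ [2017].

\begin{theorem}[$\Horn^\Box$, preorders]\label{t:box}
Satisfiability of $\Horn^\Box$-formulas in products of $n$ preorders is \textsc{P}-complete.
\end{theorem}

\begin{proof}
Suppose $\varphi$ holds at $r$ in some model. For $J\subseteq\{1,\dots,n\}$, define the zone $Z_J=\{c\in U\mid c_i=r_i\text{ for all }i\notin J\}$. Regard the sets $J$ as the cells of $(\{0,1\},\le)^n$, and make $p$ true at $J$ iff $p$ holds throughout $Z_J$. The $R_i$-successors of the cells in $Z_J$ form exactly $Z_{J\cup\{i\}}$, which contains $Z_J$. So, by induction, a diamond-free literal holds at $J$ iff it holds throughout $Z_J$. As $Z_\emptyset=\{r\}$, the formula $\varphi$ holds at $\emptyset$.

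Satisfiability at $\emptyset$ in this fixed frame is a propositional Horn problem. It has a variable $\lambda@J$ for each subliteral $\lambda$ and each $J$, and the meaning of a box is expressed by the Horn equivalence $(\Box_i\lambda)@J\leftrightarrow\lambda@J\land\lambda@(J\cup\{i\})$.
\end{proof}

For diamonds we use completion rules in the style of those for $\mathcal{EL}$ [Baader et al.\ 2005]. What has to be checked is that they are complete for product frames.

\begin{theorem}[$\Horn^\D$, preorders]\label{t:dia}
Satisfiability of $\Horn^\D$-formulas in products of $n$ preorders is \textsc{P}-complete.
\end{theorem}

\begin{proof}
Replace $\top$ and $\bot$ by fresh variables $t$ and $f$, and add the clauses $\top\to t$ and $\D_if\to f$. Replace each initial condition $\lambda$ by the clause $p_0\to\lambda$, for a single fresh $p_0$, and name all subliterals by variables. We obtain a set $\Sigma$ of clauses of the forms $p_1\land\dots\land p_k\to q$ (with $k\ge0$), $\D_ip\to q$ and $p\to\D_iq$. The given formula is satisfiable iff $\Sigma\land p_0\land\neg f$ is.

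A \emph{term} is an expression $\D_Jp$, where $p$ is a variable and $\D_J$ is the string of all $\D_i$ with $i\in J\subseteq\{1,\dots,n\}$. We identify $\D_\emptyset p$ with $p$ and $\D_J\D_Kp$ with $\D_{J\cup K}p$. Let $\sqsubseteq$ be the least reflexive and transitive relation on terms such that
\begin{itemize}
\item $A\sqsubseteq\D_JA$, and $A\sqsubseteq B$ implies $\D_JA\sqsubseteq\D_JB$;
\item $\D_ip\sqsubseteq q$ and $p\sqsubseteq\D_iq$ for the corresponding clauses of $\Sigma$;
\item $A\sqsubseteq q$ whenever $p_1\land\dots\land p_k\to q$ is in $\Sigma$ and $A\sqsubseteq p_1$, \dots, $A\sqsubseteq p_k$.
\end{itemize}
It is computable in polynomial time. If $A\sqsubseteq B$, then $A\to B$ holds throughout $U$ in every model of $\Sigma$. So the formula is unsatisfiable if $p_0\sqsubseteq f$.

Suppose $p_0\not\sqsubseteq f$. We grow $n$ trees, each ordered by its reflexive ancestor relation $\le$, and label each cell $c$ of their product with a term $\tau(c)$. Cells are compared coordinatewise, and $\Delta(e,e')=\{i\mid e_i\ne e'_i\}$. We maintain the invariant
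\begin{equation}\label{inv}
e\le e'\quad\text{implies}\quad\tau(e)\sqsubseteq\D_{\Delta(e,e')}\tau(e').
\end{equation}
At first there is one cell, labelled $p_0$. A step takes a cell $c$ and a clause $p\to\D_iq$ with $\tau(c)\sqsubseteq p$. It adds a new child $w$ of $c_i$ to the $i$th tree. Put $c^+=c[i:=w]$. Each new cell $e$ is labelled $\D_{\Delta(e,c^+)}q$ if $e\le c^+$, and $t$ otherwise.

No new cell is $\le$ an old one, so we need only check \eqref{inv} for new $e'$. If $e'\not\le c^+$, then $\tau(e)\sqsubseteq t\sqsubseteq\D_{\Delta(e,e')}t$. If $e'\le c^+$, then $\Delta(e,e')\cup\Delta(e',c^+)=\Delta(e,c^+)$, and we must show $\tau(e)\sqsubseteq\D_{\Delta(e,c^+)}q$. For new $e$ this holds by definition. For old $e$ we have $e\le c$, whence
\[
\tau(e)\ \sqsubseteq\ \D_{\Delta(e,c)}\tau(c)\ \sqsubseteq\ \D_{\Delta(e,c)}\D_iq\ =\ \D_{\Delta(e,c^+)}q.
\]

Schedule the steps so that every eligible pair of a cell and a clause is eventually treated. In the limit, make $p$ true at $c$ iff $\tau(c)\sqsubseteq p$. The non-modal clauses hold by the definition of $\sqsubseteq$, the clauses $\D_ip\to q$ by \eqref{inv}, and the clauses $p\to\D_iq$ because $\tau(c^+)=q$. The root satisfies $p_0\land\neg f$.
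\end{proof}

\section{Lower bounds}\label{s:lb}

\subsection{Methodology}\label{s:method}

The undecidability proofs of Gabelaia et al.\ [2005] and Bresolin et al.\ [2017] colour the frame like a chessboard and then encode a grid. This needs a \emph{cover}: every cell must have one of two incompatible colours. Over linear orders, covers can be forced by Horn formulas [Artale et al.\ 2007]. Over the class of all products of two preorders they cannot. Indeed, take the direct product of two models, coordinate by coordinate. A literal holds at a pair of cells iff it holds at both, so Horn formulas are preserved. Hence a Horn formula that implies $\U(p\lor q)$ implies $\U p$ or $\U q$.

We therefore do without a grid, and proceed as follows.
\begin{itemize}
\item[(\emph{i})] A number is stored in a single \emph{point} of one of the two components, as the length of the paths leading from that point to a marked end. Measuring points by the lengths of paths above them goes back to the rank functions of Gabelaia et al.\ [2005].
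\item[(\emph{ii})] A binary relation between the two components is just a propositional variable, and a Horn rule can say that this relation is a \emph{simulation}. A simulation transfers the existence of paths forwards, and we let it transfer end marks backwards. Two simulations in opposite directions then copy a number exactly. If they run at different speeds, they multiply or divide it.
\item[(\emph{iii})] Consecutive configurations of a machine are stored in alternate components. Each new point is found by quantifying from the root, so its position in the frame depends on the number it stores and not on the time. This is why finite chains suffice as models.
\end{itemize}
We first carry this out for arbitrary directed graphs, and then interpret the graphs in product frames.

\subsection{Counter machines}\label{s:machines}

A \emph{machine} $\A$ is a deterministic two-counter machine with an initial state $q^{\rm in}$ and two halting states, $q^{\rm acc}$ and $q^{\rm rej}$. Each non-halting state either increments a counter, or tests a counter and decrements it if it is non-zero. The machine \emph{accepts} (\emph{rejects}) if its run from $q^{\rm in}$ with empty counters reaches $q^{\rm acc}$ (respectively, $q^{\rm rej}$). Such machines simulate Turing machines effectively [Minsky 1967], which gives the following classical fact.

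\medskip\noindent
\underline{\textsc{Inseparability:}} no recursive set contains all accepting machines and no rejecting machine.
\medskip

Following Minsky, we code counter values $a,b$ by the number $m=2^a3^b$. An instruction then multiplies $m$ by $2$ or $3$, or divides it by $2$ or $3$ if possible. So, for each non-halting state $q$ and each residue $e\in\{0,\dots,5\}$, there is a triple
\[
\delta(q,e)=(q',k,l),\qquad k,l\in\{1,2,3\},
\]
such that, whenever $m\equiv e\pmod 6$, the number $k$ divides $m$ and the configuration $(q,m)$ is followed by $(q',ml/k)$. The run starts with $(q^{\rm in},1)$.

A \emph{graph model} consists of two disjoint non-empty directed graphs $(X_1,\rightarrowtail)$ and $(X_2,\rightarrowtail)$, not necessarily transitive, and a valuation on $X_1\times X_2$. Rules are interpreted in it as in the product of the two graphs, except that $\exists_i$ and $\forall_i$ range over all of $X_i$.

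For $i=1,2$, we use \emph{unary} variables $\var{zero}_i$, $\var{res}^e_i$ ($0\le e\le5$) and $q_i$ (for each state $q$), and \emph{binary} variables $\var{dec}_i$ and $\var{sim}^{kl}_i$ ($k,l\in\{1,2,3\}$). Let $\Theta_\A$ be the rule $\forall_1\forall_2\,\theta$, where $\theta$ is the conjunction of the following, for both choices of $\{i,j\}=\{1,2\}$ and all $e$, $k$, $l$:
\begin{align}
& \exists_j\,p_i\to p_i,\qquad\text{for each unary variable }p_i,\label{a1}\\
& \var{sim}^{kl}_i\to\Box_i^k\,\D_j^l\,\var{sim}^{kl}_i,\label{a2}\\
& \var{sim}^{kl}_i\land\var{zero}_j\to\var{zero}_i,\label{a3}\\
& \var{dec}_i\to\Box_i\,\var{sim}^{11}_i\land\D_i\,\var{sim}^{11}_j,\label{a4}\\
& \D_i\top\to\exists_j\,\var{dec}_i,\label{a5}\\
& (\var{zero}_i\to\var{res}^0_i)\ \land\ (\var{dec}_i\land\var{res}^e_j\to\var{res}_i^{(e+1)\bmod 6}),\label{a6}\\
& q_i\land\var{res}^e_i\to\exists_j\,(q'_j\land\var{sim}^{kl}_i\land\var{sim}^{lk}_j),\qquad\text{if }\delta(q,e)=(q',k,l),\label{a7}\\
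& \exists_1\exists_2\,(q^{\rm in}_1\land\var{dec}_1\land\var{zero}_2),\label{a8}\\
& q^{\rm rej}_i\to\bot.\label{a9}
\end{align}
Here $\Box_i^k$ and $\D_j^l$ are iterated operators. By \eqref{a1}, a unary variable $p_i$ depends only on the $i$th coordinate; we write $p(u)$ if it holds for $u\in X_i$. For a binary variable $p_i$, with $u\in X_i$ and $v\in X_j$, we write $p(u,v)$ if $p_i$ holds at the cell whose $i$th coordinate is $u$ and whose $j$th coordinate is $v$. Finally, $u\rightarrowtail^mu'$ means that a path with exactly $m$ edges, possibly repeating nodes, leads from $u$ to $u'$.

\begin{lemma}\label{l:main}
\textup{(}i\textup{)} If $\A$ rejects, then $\Theta_\A$ holds in no graph model.

\textup{(}ii\textup{)} If $\A$ accepts then, for some $N$, the rule $\Theta_\A$ holds in a graph model based on two copies of $(\{0,\dots,N\},>)$.
\end{lemma}

\begin{proof}
(\emph{i}) Take any graph model of $\Theta_\A$. Say that a node $u\in X_1\cup X_2$ \emph{stores} $m$ if
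\begin{itemize}
\item $u\rightarrowtail^mu'$ for some $u'$, and
\item $u\rightarrowtail^mu'$ implies $\var{zero}(u')$, for every $u'$.
\end{itemize}
We shall not need a node to store at most one number. Applying \eqref{a2} $m$ times gives:
\begin{equation}\label{iter}
\text{if $\var{sim}^{kl}(u,v)$ and $u\rightarrowtail^{km}u'$, then there is $v'$ with $v\rightarrowtail^{lm}v'$ and $\var{sim}^{kl}(u',v')$.}
\end{equation}

\begin{claim}\label{cl:mult}
If $\var{sim}^{kl}(u,v)$, $\var{sim}^{lk}(v,u)$ and $u$ stores $km$, then $v$ stores $lm$.
\end{claim}

\begin{proof}
A path of length $km$ starts at $u$, so by \eqref{iter} a path of length $lm$ starts at $v$. Now let $v\rightarrowtail^{lm}v'$. By \eqref{iter} for $\var{sim}^{lk}(v,u)$, there is $u'$ with $u\rightarrowtail^{km}u'$ and $\var{sim}^{lk}(v',u')$. As $u$ stores $km$, we have $\var{zero}(u')$. Then $\var{zero}(v')$ by \eqref{a3}.
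\end{proof}

\begin{claim}\label{cl:dec}
Suppose $\var{dec}(u,v)$. If $u$ stores $m+1$, then $v$ stores $m$. If $\var{zero}(v)$, then $u$ stores $1$.
\end{claim}

\begin{proof}
By \eqref{a4}, we have $\var{sim}^{11}(u',v)$ for every successor $u'$ of $u$, and $\var{sim}^{11}(v,u^*)$ for some successor $u^*$ of $u$.

Let $u$ store $m+1$. A path of length $m$ starts at some successor of $u$, so by \eqref{iter} one starts at $v$. If $v\rightarrowtail^mv'$, then \eqref{iter} gives $u''$ with $u^*\rightarrowtail^mu''$ and $\var{sim}^{11}(v',u'')$. Since $u\rightarrowtail^{m+1}u''$, we have $\var{zero}(u'')$, and $\var{zero}(v')$ follows by \eqref{a3}.

If $\var{zero}(v)$, then every successor of $u$ satisfies $\var{zero}$ by \eqref{a3}, and $u^*$ is such a successor.
\end{proof}

\begin{claim}\label{cl:res}
If $u$ stores $m$, then $\var{res}^{m\bmod6}(u)$.
\end{claim}

\begin{proof}
We use induction on $m$, for the nodes of both graphs at once. If $u$ stores $0$, then $\var{zero}(u)$, and \eqref{a6} applies. If $u$ stores $m+1$, then it has a successor, so \eqref{a5} gives $v$ with $\var{dec}(u,v)$. By Claim~\ref{cl:dec}, $v$ stores $m$. The induction hypothesis and \eqref{a6} complete the step.
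\end{proof}

We now show that, for every configuration $(q,m)$ of the run, some node $u$ with $q(u)$ stores $m$. For $(q^{\rm in},1)$ this follows from \eqref{a8} and Claim~\ref{cl:dec}. Suppose $u$ is such a node for $(q,m)$, where $q$ is non-halting and $\delta(q,m\bmod6)=(q',k,l)$. By Claim~\ref{cl:res} and \eqref{a7}, there is $v$ with $q'(v)$, $\var{sim}^{kl}(u,v)$ and $\var{sim}^{lk}(v,u)$. As $k$ divides $m$, Claim~\ref{cl:mult} shows that $v$ stores $ml/k$. This completes the induction. By \eqref{a9}, the run never reaches $q^{\rm rej}$.

\smallskip
(\emph{ii}) Let $N\geq1$ be the largest number occurring in the accepting run. In both copies of $\{0,\dots,N\}$, let $u\rightarrowtail u'$ iff $u>u'$, and put
\[
\begin{array}{lll}
\var{zero}(u)\ \text{iff}\ u=0,\quad & \var{res}^e(u)\ \text{iff}\ u\equiv e\ (\mathrm{mod}\ 6),\quad & q(u)\ \text{iff}\ (q,u)\text{ occurs in the run},\\[3pt]
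\var{dec}(u,v)\ \text{iff}\ u=v+1,\quad & \var{sim}^{kl}(u,v)\ \text{iff}\ lu\le kv. &
\end{array}
\]
To check \eqref{a2}, suppose $lu\le kv$ and $u\rightarrowtail^ku'$. Then $u'\le u-k$, so $u\ge k$ and hence $v\ge l$. For $v'=v-l$, we have $v\rightarrowtail^lv'$ and $lu'\le lu-lk\le kv'$. Rule \eqref{a3} holds because $lu\le0$ implies $u=0$. In \eqref{a4}, every successor of $v+1$ is at most $v$, and $v$ is one of them. The witness for \eqref{a5} is $u-1$. The witness for \eqref{a7} is $v=ul/k$: the configuration $(q',v)$ occurs in the run, so $v\le N$, and $lu=kv$ gives both simulation atoms. The witness for \eqref{a8} is the cell $(1,0)$. Rules \eqref{a1}, \eqref{a6} and \eqref{a9} are immediate.
\end{proof}

\subsection{Undecidability}\label{s:undec}

\begin{theorem}[two dimensions, transitive frames]\label{t:two}
From a machine $\A$ one can compute a simple Horn formula $\varphi_\A$ such that
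\begin{itemize}
\item[\textup{(}i\textup{)}] if $\A$ rejects, then $\varphi_\A$ is not satisfiable in any product of two transitive frames;
\item[\textup{(}ii\textup{)}] if $\A$ accepts, then there is $d$ such that $\varphi_\A$ is satisfiable in every product of two transitive frames of depth $\ge d$. As the root one can take the first points of any two chains of $d$ points.
\end{itemize}
Consequently, if $\CC_1$ and $\CC_2$ are classes of transitive frames of unbounded depth, then satisfiability of simple Horn formulas in $\{\F_1\times\F_2\mid\F_i\in\CC_i\}$ is undecidable.
\end{theorem}

\begin{proof}
We mark the nodes of the $i$th graph by a fresh variable $\var{node}_i$. To avoid loops at reflexive points, an edge must pass through a point marked by another fresh variable $\var{gap}_i$. This is related to the tick trick of Spaan [1993] and Gabelaia et al.\ [2005], but here the marks need not cover the frame. Define a translation ${}^\sharp$ that fixes atoms, commutes with $\land$ and $\to$, and satisfies
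\begin{align*}
(\D_i\psi)^\sharp&=\D_i\bigl(\var{gap}_i\land\D_i(\var{node}_i\land\psi^\sharp)\bigr), & (\exists_i\psi)^\sharp&=\exists_i(\var{node}_i\land\psi^\sharp),\\
(\Box_i\psi)^\sharp&=\Box_i\bigl(\var{gap}_i\to\Box_i(\var{node}_i\to\psi^\sharp)\bigr), & (\forall_i\psi)^\sharp&=\forall_i(\var{node}_i\to\psi^\sharp).
\end{align*}
It takes bodies to bodies and rules to rules. Let $\sigma$ be the conjunction of $\exists_j\var{node}_i\to\var{node}_i$ and $\exists_j\var{gap}_i\to\var{gap}_i$, for $\{i,j\}=\{1,2\}$. Put
\[
\gamma_\A\ =\ \forall_1\forall_2\,\sigma\ \land\ \exists_1\exists_2\,(\var{node}_1\land\var{node}_2\land\Theta_\A^\sharp),
\]
and let $\varphi_\A$ be the formula $\widehat\gamma_\A$ given by Lemma~\ref{l:rules}. By that lemma, it suffices to prove (\emph{i}) and (\emph{ii}) for $\gamma_\A$.

Consider a model based on two transitive frames, with a root satisfying $\forall_1\forall_2\,\sigma$. On $D_1\times D_2$, the values of $\var{node}_i$ and $\var{gap}_i$ depend only on the $i$th coordinate. Let $X_i$ be the set of points of $D_i$ marked by $\var{node}_i$. For $u,u'\in X_i$, put
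\[
u\rightarrowtail u'\quad\text{iff}\quad uR_iwR_iu'\text{ for some $w\in D_i$ marked by }\var{gap}_i.
\]
If $X_1$ and $X_2$ are non-empty, then disjoint copies of these graphs, with the restricted valuation, form the \emph{induced} graph model. By transitivity, $D_i$ is closed under $R_i$. So induction on $\psi$ shows that
\begin{equation}\label{transl}
\text{$\psi^\sharp$ holds at a cell of $X_1\times X_2$ iff $\psi$ holds at that cell in the induced graph model.}
\end{equation}

(\emph{i}) If $\gamma_\A$ holds at the root, then $X_1$ and $X_2$ are non-empty, and $\Theta_\A$ holds in the induced graph model by \eqref{transl}. By Lemma~\ref{l:main}(\emph{i}), $\A$ does not reject.

(\emph{ii}) Take $N$ from Lemma~\ref{l:main}(\emph{ii}) and put $d=2N+2$. In $\F_i$, take a chain $w_0,\dots,w_{2N+1}$, and let $r_i=w_0$. Make $\var{node}_i$ true exactly when the $i$th coordinate is one of $w_1,w_3,\dots,w_{2N+1}$, and $\var{gap}_i$ true exactly when it is one of $w_2,w_4,\dots,w_{2N}$. Then $\sigma$ holds everywhere. For odd $a,b$, we have $w_a\rightarrowtail w_b$ iff $a<b$, whichever points of the chain are reflexive. So $m\mapsto w_{2(N-m)+1}$ is an isomorphism from $(\{0,\dots,N\},>)$ onto $(X_i,\rightarrowtail)$. Transfer the valuation of Lemma~\ref{l:main}(\emph{ii}) to $X_1\times X_2$, and make the variables of $\Theta_\A$ false elsewhere. By \eqref{transl}, $\gamma_\A$ holds at $r$.

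Finally, the set of machines $\A$ for which $\varphi_\A$ is satisfiable in a product of frames from $\CC_1$ and $\CC_2$ contains all accepting machines and no rejecting one. So it is not recursive.
\end{proof}

In three dimensions, the edges of both graphs can be stored in the third coordinate. The frames then need no structure beyond having many successors.

\begin{theorem}[three or more dimensions, arbitrary frames]\label{t:three}
Let $n\ge3$. From a machine $\A$ one can compute a simple Horn formula $\varphi'_\A$ such that
\begin{itemize}
\item[\textup{(}i\textup{)}] if $\A$ rejects, then $\varphi'_\A$ is not satisfiable in any product of $n$ frames;
\item[\textup{(}ii\textup{)}] if $\A$ accepts, then there is $d$ such that $\varphi'_\A$ is satisfiable in every product of $n$ frames whose first three components have branching $\ge d$.
\end{itemize}
Consequently, satisfiability of simple Horn formulas is undecidable over the products of any $n$ non-empty classes of frames, three of which have unbounded branching.
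\end{theorem}

\begin{proof}
For $i=1,2$, take fresh variables $\var{node}_i$, $\var{src}_i$ and $\var{tgt}_i$. Define ${}^\flat$ like ${}^\sharp$, except that
\begin{align*}
(\D_i\psi)^\flat&=\exists_3\bigl(\var{src}_i\land\exists_i(\var{tgt}_i\land\var{node}_i\land\psi^\flat)\bigr),\\
(\Box_i\psi)^\flat&=\forall_3\bigl(\var{src}_i\to\forall_i(\var{tgt}_i\land\var{node}_i\to\psi^\flat)\bigr).
\end{align*}
Let $\sigma'$ be the conjunction of the rules
\begin{itemize}
\item $\exists_jp\to p$, for $\{i,j\}=\{1,2\}$ and $p\in\{\var{node}_i,\var{src}_i,\var{tgt}_i\}$;
\item $\exists_3p\to p$, for $p=\var{node}_1$, $p=\var{node}_2$ and all variables $p$ of $\Theta_\A$.
\end{itemize}
Put
\[
\gamma'_\A\ =\ \forall_1\forall_2\forall_3\,\sigma'\ \land\ \exists_1\exists_2\exists_3\,(\var{node}_1\land\var{node}_2\land\Theta_\A^\flat).
\]
This rule contains no $\D_i$ or $\Box_i$, so Lemma~\ref{l:rules} applies to arbitrary frames. Let $\varphi'_\A$ be the resulting formula. Coordinates beyond the third stay at the root during the evaluation of $\gamma'_\A$, and we ignore them.

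Suppose $\forall_1\forall_2\forall_3\,\sigma'$ holds. On $D_1\times D_2\times D_3$, the value of $\var{node}_i$ depends only on coordinate $i$, those of $\var{src}_i$ and $\var{tgt}_i$ only on coordinates $i$ and $3$, and those of the variables of $\Theta_\A$ only on coordinates $1$ and $2$. Define $X_i$ as before. For $u,u'\in X_i$, put $u\rightarrowtail u'$ iff there is $w\in D_3$ such that $\var{src}_i$ holds for $(u,w)$ and $\var{tgt}_i$ holds for $(u',w)$. By induction, $\psi^\flat$ holds at $(u,v,w)\in X_1\times X_2\times D_3$ iff $\psi$ holds at $(u,v)$ in the induced graph model. Now (\emph{i}) follows from Lemma~\ref{l:main}(\emph{i}).

For (\emph{ii}), take $N$ from Lemma~\ref{l:main}(\emph{ii}) and put $d=N+1$. In each of the first three frames, choose a root with at least $d$ successors, and name $d$ of them $0,\dots,N$. Let $\var{node}_i$ mark the named points of $\F_i$. Let $\var{src}_i$ hold exactly for the named pairs $(u,w)$ with $u=w$, and $\var{tgt}_i$ exactly for those with $u<w$. Both induced graphs are then $(\{0,\dots,N\},>)$. Interpret the variables of $\Theta_\A$ as in Lemma~\ref{l:main}(\emph{ii}), independently of the third coordinate and false outside $X_1\times X_2$. Then $\gamma'_\A$ holds at the root.

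The last assertion follows by inseparability, after renumbering the components.
\end{proof}

Since the two theorems separate satisfiability in all large products from satisfiability in none, they apply to whole intervals of logics, Kripke complete or not.

\begin{corollary}\label{c:logics}
The Horn fragment of a logic $L$ is undecidable in each of the following cases:
\begin{itemize}
\item[\textup{(}i\textup{)}] $[\lgc{K4},\lgc{K4}]\subseteq L\subseteq\Log\CC$, where $\CC$ contains, for every $d$, a product of two transitive frames of depth $\ge d$;
\item[\textup{(}ii\textup{)}] $\lgc K^n\subseteq L\subseteq\lgc{S5}^n$ and $n\ge3$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (\emph{i}), if $\A$ rejects, then $\neg\varphi_\A\in\lgc{K4}\times\lgc{K4}=[\lgc{K4},\lgc{K4}]\subseteq L$. If $\A$ accepts, then $\neg\varphi_\A\notin\Log\CC$, and so $\neg\varphi_\A\notin L$. Case (\emph{ii}) follows in the same way using $\varphi'_\A$, because the frames $(W,W\times W)$ for $\lgc{S5}$ have unbounded branching.
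\end{proof}

\begin{corollary}\label{c:standard}
Let $L_1,\dots,L_n\in\{\lgc K,\lgc{K4},\lgc{S4},\lgc{K4.3},\lgc{S4.3},\lgc{S5}\}$. The Horn fragment of $L_1\times\dots\times L_n$ is decidable iff the whole logic is decidable. This is the case iff $n=1$, or $n=2$ and one of the factors is $\lgc K$ or $\lgc{S5}$.
\end{corollary}

\begin{proof}
The logics listed in the last sentence are known to be decidable [Reynolds 1997; Gabbay and Shehtman 1998; Wolter 2000]; see also [Gabbay et al.\ 2003] and [Kurucz 2017, Sections 1 and 5]. If $n=2$ and neither factor is $\lgc K$ or $\lgc{S5}$, then both factors contain $\lgc{K4}$ and have all finite reflexive linear orders among their frames. So Corollary~\ref{c:logics}(\emph{i}) applies. If $n\ge3$, then Corollary~\ref{c:logics}(\emph{ii}) applies, since each $L_i$ is contained in $\lgc{S5}$.
\end{proof}

We end by returning to interval logic. The \emph{intervals} of a partial order $(T,\le)$ are the pairs $\langle x,y\rangle$ with $x\le y$. The relation $\mathsf{\bar E}$ leads from $\langle x,y\rangle$ to $\langle x',y\rangle$ with $x'<x$, and $\mathsf{\bar B}$ leads to $\langle x,y'\rangle$ with $y<y'$. Under the \emph{reflexive semantics}, $<$ is replaced by $\le$. Horn $\HS$-formulas are defined as in the introduction, with operators $\langle\mathsf R\rangle$ and $[\mathsf R]$ for interval relations $\mathsf R$, and with $\U$ ranging over all intervals.

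\begin{corollary}\label{c:hs}
Let $\CC$ be a class of partial orders containing arbitrarily long finite chains. Under either semantics, satisfiability over $\CC$ is undecidable for Horn $\HS$-formulas that use only the relations $\mathsf{\bar E}$ and $\mathsf{\bar B}$ and have no boxes on the left-hand sides of clauses.
\end{corollary}

\begin{proof}
In $\varphi_\A$, read dimension $1$ as $\mathsf{\bar E}$ and dimension $2$ as $\mathsf{\bar B}$. Add a fresh variable $\var{in}$ as a conjunct to the left-hand side of every clause. Add also the initial condition $\var{in}$ and the clauses $\var{in}\to[\mathsf{\bar E}]\var{in}$ and $\var{in}\to[\mathsf{\bar B}]\var{in}$. Call the result $\psi_\A$.

Given $(T,\le)$, let $\F_1=(T,>)$ and $\F_2=(T,<)$, or their reflexive closures under the reflexive semantics. If the root $r=\langle a,b\rangle$ is an interval, then $U=\{\langle x,y\rangle\mid x\le a,\ b\le y\}$ consists of intervals. It is closed under $\mathsf{\bar E}$ and $\mathsf{\bar B}$, which coincide on $U$ with the two relations of $\F_1\times\F_2$. Hence $\psi_\A$ is satisfiable at the interval $r$ iff $\varphi_\A$ is satisfiable at the cell $r$. From left to right, $\var{in}$ holds throughout $U$; from right to left, we interpret $\var{in}$ as $U$.

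So $\psi_\A$ is unsatisfiable if $\A$ rejects. If $\A$ accepts, take $d$ from Theorem~\ref{t:two} and points $t_1<\dots<t_{2d}$ in some order from $\CC$. The chains $t_d,\dots,t_1$ in $\F_1$ and $t_{d+1},\dots,t_{2d}$ in $\F_2$ show that $\psi_\A$ is satisfiable at $\langle t_d,t_{d+1}\rangle$.
\end{proof}

Boxes on the right-hand sides of clauses can be traded for diamonds of the converse relations on the left. Corollary~\ref{c:hs} therefore contains the undecidability of the diamond Horn fragment of $\HS$, proved for linear orders by Bresolin et al.\ [2017]. It extends that result to the branching temporal structures originally allowed by Halpern and Shoham [1991].

\section{Conclusions and open problems}

We set out to determine whether Horn fragments of product logics have better computational properties than the logics themselves. As far as decidability is concerned, the answer is negative for two transitive components of unbounded depth and for three components of unbounded branching. The reason is that a product lets a Horn formula express a simulation between its components, and two opposite simulations do exact arithmetic. Linearity, covers and grids turn out to be unnecessary.

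Tractability is nevertheless attainable by restricting Horn formulas further. Over all products of $n$ preorders, for fixed $n$, it suffices to forbid either boxes or diamonds. A third restriction studied by Bresolin et al.\ [2017] gives the \emph{core} fragment, whose clauses have the forms $\lambda_1\to\lambda_2$ and $\lambda_1\land\lambda_2\to\bot$. Our reduction does not reach it, since the guards and the rules \eqref{a3}, \eqref{a6} and \eqref{a7} need conjunction.

\begin{question}
Are the core fragments of $\lgc{S4}^n$ and $\lgc{K4}^n$ decidable for all $n$, and if so, with what complexity?
\end{question}

The proofs in Section~\ref{s:tract} use reflexivity. Without it, the mere existence of a successor carries information along a whole row or column.

\begin{question}
Is $\Horn^\D$ decidable over all products of two transitive frames?
\end{question}

Finally, Corollary~\ref{c:standard} concerns decidability only. It remains to be seen whether the Horn restriction lowers the complexity of decidable products such as $\lgc{K4}\times\lgc{S5}$.

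\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
\item A.~Artale, R.~Kontchakov, C.~Lutz, F.~Wolter, and M.~Zakharyaschev. 2007. Temporalising tractable description logics. In \emph{Proc.\ TIME 2007}, 11--22.
\item F.~Baader, S.~Brandt, and C.~Lutz. 2005. Pushing the $\mathcal{EL}$ envelope. In \emph{Proc.\ IJCAI 2005}, 364--369.
\item D.~Bresolin, A.~Kurucz, E.~Mu\~noz-Velasco, V.~Ryzhikov, G.~Sciavicco, and M.~Zakharyaschev. 2017. Horn fragments of the Halpern-Shoham interval temporal logic. \emph{ACM Trans.\ Comput.\ Log.} 18(3). arXiv:1604.03515.
\item E.~Dantsin, T.~Eiter, G.~Gottlob, and A.~Voronkov. 2001. Complexity and expressive power of logic programming. \emph{ACM Comput.\ Surv.} 33, 374--425.
\item D.~Gabbay, A.~Kurucz, F.~Wolter, and M.~Zakharyaschev. 2003. \emph{Many-Dimensional Modal Logics: Theory and Applications}. Elsevier.
\item D.~Gabbay and V.~Shehtman. 1998. Products of modal logics. Part I. \emph{Logic J.\ IGPL} 6, 73--146.
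\item D.~Gabelaia, A.~Kurucz, F.~Wolter, and M.~Zakharyaschev. 2005. Products of `transitive' modal logics. \emph{J.\ Symbolic Logic} 70, 993--1021.
\item D.~Gabelaia, A.~Kurucz, F.~Wolter, and M.~Zakharyaschev. 2006. Non-primitive recursive decidability of products of modal logics with expanding domains. \emph{Ann.\ Pure Appl.\ Logic} 142, 245--268.
\item V.~Guti\'errez-Basulto, J.~C.~Jung, and T.~Schneider. 2014. Lightweight description logics and branching time: a troublesome marriage. In \emph{Proc.\ KR 2014}, 278--287.
\item J.~Halpern and Y.~Shoham. 1991. A propositional modal logic of time intervals. \emph{J.\ ACM} 38, 935--962.
\item R.~Hirsch, I.~Hodkinson, and A.~Kurucz. 2002. On modal logics between $\lgc K\times\lgc K\times\lgc K$ and $\lgc{S5}\times\lgc{S5}\times\lgc{S5}$. \emph{J.\ Symbolic Logic} 67, 221--234.
\item I.~Hodkinson, F.~Wolter, and M.~Zakharyaschev. 2000. Decidable fragments of first-order temporal logics. \emph{Ann.\ Pure Appl.\ Logic} 106, 85--134.
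\item A.~Kurucz. 2017. Bimodal logics with a `weakly connected' component without the finite model property. \emph{Notre Dame J.\ Formal Logic} 58(2). arXiv:1502.05834.
\item R.~Maddux. 1980. The equational theory of $\mathit{CA}_3$ is undecidable. \emph{J.\ Symbolic Logic} 45, 311--316.
\item M.~Marx and M.~Reynolds. 1999. Undecidability of compass logic. \emph{J.\ Logic Comput.} 9, 897--914.
\item M.~Minsky. 1967. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.
\item M.~Reynolds. 1997. A decidable temporal logic of parallelism. \emph{Notre Dame J.\ Formal Logic} 38, 419--436.
\item M.~Reynolds and M.~Zakharyaschev. 2001. On the products of linear modal logics. \emph{J.\ Logic Comput.} 11, 909--931.
\item E.~Spaan. 1993. \emph{Complexity of Modal Logics}. Ph.D.\ thesis, University of Amsterdam.
\item F.~Wolter. 2000. The product of converse PDL and polymodal K. \emph{J.\ Logic Comput.} 10, 223--251.
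\end{list}

\end{document}
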